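\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\true}{u^{\dag}}
\newcommand{\xt}{x^{\dag}}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Ensemble Size And Convergence Rates For\\ Monte Carlo Filters In\\ Statistical Linear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An inverse problem with repeated measurements can be solved by filtering an artificial dynamical system. For linear problems the exact Kalman filter does this at the minimax rate. The filters used for large models carry only a finite number $J$ of members or particles. We study how the best attainable error depends jointly on $J$ and on the number $N$ of measurements.

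We assume Gaussian white noise, singular values of order $i^{-p}$ and a truth of known Sobolev smoothness $\beta$. Among all filters that see each measurement only through its inner products with $J$ model outputs, the optimal mean squared error has order $N^{-2\beta/(1+2\beta+2p)}+(NJ)^{-2\beta/(2+2\beta+2p)}$. A bootstrap particle filter with at most $J$ particles attains the same expression with $\ln J$ in place of $J$. In particular, two particles converge at an algebraic rate in infinite dimensions. We prove that the logarithm cannot be improved when resampling is multinomial and the artificial noise is isotropic in data space on a leading set of modes. This holds for every deterministic variance schedule and every weight-based rule for when to resample, both for the error of the final particle cloud and for the time-averaged error of its interpolated mean. Within this class the minimax rate needs $\ln J\gtrsim N^{1/(1+2\beta+2p)}$, whereas $J\gtrsim N^{1/(1+2\beta+2p)}$ suffices for a Kalman-type update.
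\end{abstract}

\section{Introduction}\label{se_intro}

Ensemble methods are widely used for parameter estimation in subsurface flow and imaging, because they need nothing from the forward model except its outputs. The static problem is recast as a filtering problem for an artificial dynamical system, to which a Monte Carlo filter is applied \cite{ILS}. Each member of the ensemble costs one model run per step, so the ensemble is usually small. This paper asks how much accuracy a given ensemble size can buy.

We work with the linear model
\begin{equation}\label{eq:data}
y_n=A\true+\gamma\eta_n,\qquad n=1,\dots,N.
\end{equation}
Here $A:X\to Y$ is a compact operator between separable Hilbert spaces, $\gamma>0$ is fixed, and the $\eta_n$ are independent Gaussian white noises on $Y$. This is Data Model 1 of Iglesias, Lin, Lu and Stuart \cite{ILLS}. The filters are derived from the system
\begin{equation}\label{eq:dyn}
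\begin{aligned}
u_n&=u_{n-1}+\xi_n,\qquad \xi_n\sim\N(0,Q_n),\\
y_n&=Au_n+\gamma\eta_n .
\end{aligned}
\end{equation}
The truth does not move. The artificial noise $\xi_n$, or \emph{jitter}, is chosen by the user and lets a finite ensemble explore new directions.

The paper \cite{ILLS} proposed applying a range of filters to such a system, and asked whether they exploit the averaging that repeated data make possible. For singular values of order $i^{-p}$ and a truth of smoothness $\beta$, it showed that the Kalman filter reaches the minimax rate $N^{-2\beta/(1+2\beta+2p)}$, and it gave a slower bound for 3DVAR. Continuous-time versions are analysed in \cite{LNW} and averaged 3DVAR in \cite{JS}. In these works the gain operator is applied exactly, so there is no ensemble size. Our results are expressed through
\begin{equation}\label{eq:rate}
\delta(N,M):=\max\Big\{N^{-\frac{2\beta}{1+2\beta+2p}},\ (NM)^{-\frac{2\beta}{2+2\beta+2p}}\Big\}.
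\end{equation}
\begin{itemize}
\item No filter that sees each $y_n$ only through $J$ model outputs has worst-case mean squared error (MSE) of smaller order than $\delta(N,J)$. An ensemble form of 3DVAR attains this order (Theorems \ref{thm_enslow} and \ref{thm_ensup}).
\item A tuned bootstrap particle filter with at most $J$ particles attains $\delta(N,\ln J)$, for every $J\ge2$ (Theorem \ref{thm_pfup}).
\item With multinomial resampling, and jitter that is isotropic in data space on the first $d$ modes, the order $\delta(N,\ln J)$ cannot be improved. This is so for every $d$, every deterministic schedule of variances and every weight-based resampling rule. It applies to the final particle cloud, and to the interpolated weighted mean on average over time (Theorem \ref{thm_pflow}).
\end{itemize}
In this setting, then, $J$ particles are worth $\ln J$ ensemble members. The last two theorems are the main contribution.

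For ensemble Kalman methods, Hotta and Ota \cite{HO} showed that the degrees of freedom extracted in one analysis step are limited by the ensemble size. Parzer and Scherzer \cite{PS} obtained rates with growing ensembles for a single datum with deterministic noise. Theorem \ref{thm_enslow} turns the first observation into a risk bound. Its proof is Assouad's method \cite{Tsy}, used as in adaptive sensing \cite{ACD}. For $p=0$ the second exponent in \eqref{eq:rate} also arises in estimation under communication constraints \cite{ZL}.

Jitter has accompanied the bootstrap filter since its introduction \cite{GSS}, and it underlies self-organizing state space models \cite{Kit} and iterated filtering \cite{Ion}. Chen, Gerber, Andrieu and Douc \cite{CGAD} prove consistency on compact finite-dimensional parameter sets. Their particle error is $C_n/\sqrt J$, with no control of $C_n$ in $n$. On the negative side, a single importance sampling step can require exponentially many particles \cite{BBL,APSS,CD}. That theory does not settle our question, since the information in \eqref{eq:data} arrives in many weak portions, and the filter may resample and move its particles between them. Surace, Kutschireiter and Pfister \cite{SKP} argue heuristically and numerically that resampling does not remove the exponential cost in such a regime. Known remedies add localization \cite{RvH} or Markov chain moves \cite{BCJ}. We know of no earlier nonparametric rate, upper or lower, for the unmodified filter with a given number of particles.

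Section \ref{se_filters} defines the filters. Section \ref{se_ass} contains the assumptions and a reduction used throughout. Sections \ref{se_ens} and \ref{se_pf} treat general ensemble filters and the particle filter respectively, and Section \ref{se_conc} concludes. All proofs are in the Appendix.

\section{Monte Carlo Filters For The Artificial Dynamics}\label{se_filters}

\subsection{Filter Definitions}

A \emph{$J$-member filter} is any procedure of the following kind. At step $n$ it chooses $u_n^1,\dots,u_n^J\in X$ and receives the numbers
\begin{equation}\label{eq:answers}
\langle y_n,Au_n^j\rangle,\qquad j=1,\dots,J.
\end{equation}
The members are measurable functions of the numbers received earlier and of an independent random seed. The output $\widehat u$ is any measurable function of the seed and of all the numbers received up to step $N$. The procedure knows $A$, and its memory and computation are unrestricted.

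If $\widehat C_n$ is the sample covariance of the members, then $\widehat C_nA^*y_n$ is determined by the members and \eqref{eq:answers}. The class therefore contains the stochastic and square root ensemble Kalman filters, with multiplicative inflation or added jitter. It does not contain localized filters, or methods that store the raw data. We analyse two of its members.

\begin{algorithm}[Ensemble 3DVAR]\label{al_ens}
Set $m_0=0$. At step $n$ draw $u_n^j=m_{n-1}+\xi_n^j$, with $\xi_n^1,\dots,\xi_n^J$ independent and $\N(0,Q_n)$. Form their sample covariance $\widehat C_n$, with divisor $J-1$, and set
\[
m_n=m_{n-1}+\widehat C_nA^*(A\widehat C_nA^*+\gamma^2I)^{-1}(y_n-Am_{n-1}).
\]
\end{algorithm}

This is the non-stationary 3DVAR iteration of \cite{ILLS} with a sampled covariance.

\begin{algorithm}[Bootstrap particle filter]\label{al_pf}
Set $u_0^j=0$ and $w_0^j=1/J$. Step $n$ has three parts.
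\begin{enumerate}
\item[(i)] Decide whether to resample, by any rule that depends only on $n$ and the past weights. If so, replace the particles by $J$ independent draws from the weighted cloud and reset the weights to $1/J$.
\item[(ii)] Add an independent $\N(0,Q_n)$ vector to each particle. Call the results $u_n^j$.
\item[(iii)] Multiply the $j$th weight by $\exp\{\gamma^{-2}(\langle y_n,Au_n^j\rangle-\frac12\|Au_n^j\|^2)\}$ and normalize. Call the results $w_n^j$.
\end{enumerate}
\end{algorithm}

The rules allowed in (i) include resampling at every step, at fixed times, or when the effective sample size is low. The covariance $Q_1$ plays the role of the prior.

\subsection{Measures of Accuracy}

For a general filter we use the MSE $\E\|\widehat u-\true\|^2$. For the particle filter we use two criteria. The first is the second moment of the final cloud about the truth,
\[
\mathcal E_{\rm cloud}(\true):=\E\sum_jw_N^j\|u_N^j-\true\|^2 ,
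\]
which measures posterior contraction.

The second concerns the weighted mean. Write $y_n=\mathsf Y_n-\mathsf Y_{n-1}$, where $\mathsf Y_t=tA\true+\gamma W_t$ and $W$ is a cylindrical Brownian motion. For $t\in(n-1,n]$, let $m_t$ be the weighted mean of the $u_n^j$ when the factor in (iii) is replaced by
\[
\exp\big\{\gamma^{-2}\big(\langle \mathsf Y_t-\mathsf Y_{n-1},Au_n^j\rangle-\tfrac12(t-n+1)\|Au_n^j\|^2\big)\big\}.
\]
This interpolates the usual means $m_n=\sum_jw_n^ju_n^j$ and leaves the algorithm unchanged. We set
\[
\mathcal E_{\rm mean}(\true):=\frac2N\int_{N/2}^N\E\|m_t-\true\|^2\,dt .
\]

\section{Main Assumptions and Common Properties}\label{se_ass}

\subsection{Assumptions}

\begin{assumption}\label{as_main}
There are an orthonormal basis $\{e_i\}$ of $X$ and an orthonormal system $\{f_i\}$ in $Y$ such that $Ae_i=\kappa_if_i$ and $C_0^{-1}i^{-p}\le\kappa_i\le C_0i^{-p}$, where $p>0$. For some $\beta>0$ the truth lies in
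\[
\U:=\Big\{u\in X:\ \sum_i i^{2\beta}\langle u,e_i\rangle^2\le1\Big\}.
\]
\end{assumption}

These are the conditions on the operator and the truth under which the minimax rate is studied in \cite{ILLS}. As there, filters may be tuned using $\beta$ and $N$. The letters $c,C$ denote positive constants that depend at most on $\beta,p,\gamma,C_0$.

\begin{assumption}[Flat jitter]\label{as_flat}
For some integer $d\ge1$ and deterministic numbers $q_n\ge0$,
\[
Q_n=\gamma^2q_n\sum_{i\le d}\kappa_i^{-2}\,e_i\otimes e_i .
\]
\end{assumption}

Thus $AQ_nA^*$ is a multiple of the projection onto $f_1,\dots,f_d$. Both $d$ and the $q_n$ may depend on $N$ and $J$ in any way.

\subsection{Filter Properties}

Define $k(N,M)$ by $\delta(N,M)=k(N,M)^{-2\beta}$. Considering the two terms of \eqref{eq:rate} in turn shows that $k=k(N,M)$ satisfies
\begin{equation}\label{eq:k}
k^{2+2\beta+2p}=N\min\{M,k\}.
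\end{equation}

Under Assumption \ref{as_flat} both algorithms stay in the span of $e_1,\dots,e_d$. We use the coordinates $x=(\kappa_i\langle u,e_i\rangle/\gamma)_{i\le d}\in\R^d$, with Euclidean norm $|\cdot|$. In these coordinates the data are $\xt+\eta_n$ with $\eta_n\sim\N(0,I_d)$, the jitter is $\N(0,q_nI_d)$, and $|\xt|\le C$. Up to a factor common to all particles, the weight update is
\begin{equation}\label{eq:weight}
\exp\big(\eta_n\cdot(x-\xt)-\tfrac12|x-\xt|^2\big).
\end{equation}
For $u$ in this span the error splits as
\begin{equation}\label{eq:split}
\|u-\true\|^2=\gamma^2\sum_{i\le d}\frac{(x_i-\xt_i)^2}{\kappa_i^{2}}+\sum_{i>d}\langle\true,e_i\rangle^2
\le Cd^{2p}|x-\xt|^2+d^{-2\beta}.
\end{equation}

We write $L:=\ln J$ and use three standard facts about a standard Gaussian vector $g$; see \cite{BLM}.
\begin{itemize}
\item[(G1)] If $F$ is $D$-Lipschitz, then $\ln\E e^{\theta(F(g)-\E F(g))}\le\theta^2D^2/2$ for all real $\theta$. Hence each tail of $F(g)-\E F(g)$ beyond $y\ge0$ has probability at most $e^{-y^2/2D^2}$. In $\R^d$ one has $\sqrt{d-1}\le\E|g|\le\sqrt d$.
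\item[(G2)] For fixed vectors $z_1,\dots,z_J$ we have $\E\max_jg\cdot z_j\le\sqrt{2L}\max_j|z_j|$.
\item[(G3)] The expected maximum $a_J$ of $J\ge2$ independent standard normal variables satisfies $a_J\ge\max\{\pi^{-1/2},c_1\sqrt L\}$, with $c_1>0$ absolute.
\end{itemize}

\section{Asymptotic Analysis of Ensemble Filters}\label{se_ens}

The first two theorems give the optimal rate over all $J$-member filters.

\begin{thm}\label{thm_enslow}
Let Assumption \ref{as_main} hold. For all $N,J\ge1$, the output of every $J$-member filter satisfies
\[
\sup_{\true\in\U}\E\|\widehat u-\true\|^2\ge c\,\delta(N,J).
\]
\end{thm}

\begin{thm}\label{thm_ensup}
Let Assumption \ref{as_main} hold, and let $N\ge1$ and $J\ge2$. Run Algorithm \ref{al_ens} with flat jitter and
\[
d=\lceil k(N,J)\rceil,\qquad q_n=\frac4{n+8h},\qquad h=1+\frac{d+1}{J-1}.
\]
Then $\sup_{\true\in\U}\E\|m_N-\true\|^2\le C\,\delta(N,J)$.
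\end{thm}

\begin{remark}
The minimax rate is attainable by a $J$-member filter if and only if $J\gtrsim N^{1/(1+2\beta+2p)}$. The obstruction differs from the invariant subspace property of \cite{ILS}, which jitter removes. Whatever part of $y_n$ is orthogonal to the current model outputs is lost, and later steps cannot recover it.\hfill$\diamondsuit$
\end{remark}

\section{Asymptotic Analysis of the Particle Filter}\label{se_pf}

\subsection{Convergence Rate}

\begin{thm}\label{thm_pfup}
Let Assumption \ref{as_main} hold, and let $N\ge1$ and $J\ge2$. There are a flat jitter and deterministic resampling times for which Algorithm \ref{al_pf}, run with at most $J$ particles, satisfies
\[
\sup_{\true\in\U}\E\max_{N/2<n\le N}\max_j\|u_n^j-\true\|^2\le C\,\delta(N,\ln J).
\]
In particular $\mathcal E_{\rm cloud}$ and $\mathcal E_{\rm mean}$ are at most $C\delta(N,\ln J)$ on $\U$.
\end{thm}

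\begin{remark}
Two particles give the rate $N^{-2\beta/(2+2\beta+2p)}$. By Theorem \ref{thm_enslow}, no filter with a bounded number of members has a better rate, whatever its jitter or update rule. The proof makes no comparison with the exact filter, which two particles cannot approximate.\hfill$\diamondsuit$
\end{remark}

Progress comes from the best of $J$ random moves, which gains about $\sqrt L$ standard deviations towards the truth. This effect is familiar from evolution strategies \cite{Bey}. The difficulty is that noisy weights also select among the older differences between particles, and this can undo the gain. We control that loss through the Gaussian width of the cloud. For a finite collection $\cS$ of points in $\R^d$ define
\[
\rho(\cS)=\max_{z\in\cS}|z|,\qquad \omega(\cS)=\E_g\max_{z\in\cS}g\cdot z,\qquad H(\cS)=\rho(\cS)^2+8\,\omega(\cS).
\]
The next lemma shows that the noise in the weights contracts the width by enough to pay for the harm it does to the radius.

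\begin{lem}[Selection]\label{lem_sel}
Let $\cT=\{\zeta_1,\dots,\zeta_J\}\subset\R^d$ and $\eta\sim\N(0,I_d)$. Given $\eta$, let $\cS'$ consist of $J$ independent draws from $\cT$, with probabilities proportional to $\exp(\eta\cdot\zeta_j-\frac12|\zeta_j|^2)$. If $0<\theta\le\frac1{10}$ and $300\,\theta\rho(\cT)\le1$, then
\[
\ln\E e^{\theta H(\cS')}\le\theta\Big(\min_j|\zeta_j|^2+7\omega(\cT)+20L\Big).
\]
\end{lem}

The proof studies the near-maximizers of a Gaussian field by adding an independent copy of the field. Related perturbation arguments appear in the study of multiple peaks \cite{Cha,DEZ}.

A \emph{block} of length $\tau$ consists of $\tau$ consecutive steps. In the first we resample and take $q_n=L/(d\tau)$. In the others we do not resample and take $q_n=0$. Within a block we represent a particle $x$ by $\sqrt\tau(x-\xt)$. Let $\cS$ be the cloud just after the opening resampling, $\cT$ the cloud after the jitter, and $\cS'$ the cloud after the resampling that opens the next block. By \eqref{eq:weight}, $\cS'$ arises from $\cT$ exactly as in Lemma \ref{lem_sel}.

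\begin{lem}[One phase]\label{lem_phase}
There is an absolute constant $B$ with the following property. Let $J\ge2$ and $L\le d$. Run $n_0=\lceil4Bd/L\rceil$ blocks of equal length $\tau$, starting from a cloud with $H(\cS)\le6Bd$. With probability at least $1-Cd^2e^{-c\sqrt d}$, every particle satisfies $\tau|x-\xt|^2\le Cd$ throughout, and the final resampled cloud has $H\le3Bd$.
\end{lem}

Theorem \ref{thm_pfup} follows by doubling $\tau$ from one such phase to the next.

\subsection{Optimality of the Logarithm}

\begin{thm}\label{thm_pflow}
Let Assumptions \ref{as_main} and \ref{as_flat} hold, and let $N\ge1$ and $J\ge2$. For every $d$, every sequence $(q_n)$ and every resampling rule allowed in Algorithm \ref{al_pf}, the filter with $J$ particles satisfies
\[
\sup_{\true\in\U}\mathcal E_{\rm cloud}(\true)\ge c\,\delta(N,\ln J),\qquad
\sup_{\true\in\U}\mathcal E_{\rm mean}(\true)\ge c\,\delta(N,\ln J).
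\]
\end{thm}

\begin{remark}
(i) By Theorems \ref{thm_pfup} and \ref{thm_pflow}, this class of filters attains the minimax rate with at most $J$ particles if and only if $\ln J\gtrsim N^{1/(1+2\beta+2p)}$. Raising $J$ from $2$ to any power of $N$ improves the optimal error only by a power of $\ln N$.

(ii) Flat jitter does not itself prevent the minimax rate. Take $q_1=1$ and $q_n=0$ for $n>1$. The exact filter for \eqref{eq:dyn} then has second moment at most $(|\xt|^2+2d)/N$ about $\xt$. By \eqref{eq:split} it is minimax when $d\asymp N^{1/(1+2\beta+2p)}$.\hfill$\diamondsuit$
\end{remark}

A count of selections is not enough to prove the theorem. The filter may resample $N$ times, while $d$ is typically much smaller than $N$. One has to show that frequent resampling cannot accumulate many weak preferences into a strong one. The next lemma does this, and the number of resampling steps does not appear in it.

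For the rest of this section Assumption \ref{as_flat} holds and $J\ge2$. We write $\F_s$ for the history up to the end of step $s$.

\begin{lem}[Descendants of one particle]\label{lem_family}
Let $s<t$ be integers. Put $\tau=t-s-1$ and $v=\sum_{s<n\le t}q_n$, and suppose that $\tau v\le\frac1{80}$. Fix a particle $x_s^i$ and put $z=x_s^i-\xt$. For a Borel set $\mathcal B\subset\R^d$, the probability given $\F_s$ that some descendant of this particle lies in $x_s^i+\mathcal B$ at time $t$ is at most
\[
3J\exp\big(20\tau vd+32\tau^2v|z|^2\big)\,\big[\N(0,vI_d)(\mathcal B)\big]^{1/4}.
\]
\end{lem}

The proof starts from the usual unbiasedness of particle approximations \cite{DM}, applied inside one family with that family's own normalizing constant. The main step bounds the reciprocal of this constant uniformly in the size of the family.

Lemma \ref{lem_family} limits the progress of every particle at once. Let $R_n=\min_j|x_n^j-\xt|$, so that $R_0=|\xt|$.

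\begin{lem}[Nearest particle]\label{lem_near}
There are absolute constants $\lambda_0\in(0,\frac1{80}]$ and $c_0\in(0,1)$ such that, if $L\le\lambda_0d$ and $R_0^2\le d^2/(NL)$, then
\[
\E R_n^2\ge c_0R_0^2\qquad\text{for all }n\le N .
\]
\end{lem}

Particles that are all far from the truth could still surround it and have an accurate mean. The last lemma shows that this cannot persist. Let $\bar x_r$ denote the coordinates of $m_r$.

\begin{lem}[Weighted mean]\label{lem_mean}
For integers $0\le s<t\le N$,
\[
\int_s^t\E|\bar x_r-\xt|^2\,dr\ge\min\Big\{\frac{t-s}3\,\E R_s^2,\ \frac d{10}\Big\}-4L .
\]
\end{lem}

\section{Conclusions}\label{se_conc}

\begin{itemize}
\item Under Assumption \ref{as_main}, the optimal rate for $J$-member filters is $\delta(N,J)$. It is attained without propagating a covariance.
\item The bootstrap particle filter solves the infinite-dimensional problem at an algebraic rate with two particles. With flat jitter and multinomial resampling, its optimal rate in both of our criteria is $\delta(N,\ln J)$.
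\item We have not proved the logarithmic lower bound for non-flat or data-dependent jitter, for other resampling schemes, or for the weighted mean at the single time $N$. Theorem \ref{thm_enslow} covers these cases as long as the method is a $J$-member filter. It shows that the exponent $2\beta/(2+2\beta+2p)$ cannot be improved when $J=N^{o(1)}$.
\item Lemma \ref{lem_sel} concerns only points in data space and does not use linearity of the forward map. It may therefore be useful for nonlinear problems, which we have not treated.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{APSS} S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart, \emph{Importance sampling: intrinsic dimension and computational cost}, Statist. Sci. 32 (2017).
\bibitem{ACD} E. Arias-Castro, E. J. Cand\`es and M. A. Davenport, \emph{On the fundamental limits of adaptive sensing}, IEEE Trans. Inform. Theory 59 (2013).
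\bibitem{BBL} T. Bengtsson, P. Bickel and B. Li, \emph{Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems}, in Probability and Statistics: Essays in Honor of David A. Freedman, IMS, 2008.
\bibitem{BCJ} A. Beskos, D. Crisan and A. Jasra, \emph{On the stability of sequential Monte Carlo methods in high dimensions}, Ann. Appl. Probab. 24 (2014).
\bibitem{Bey} H.-G. Beyer, \emph{The Theory of Evolution Strategies}, Springer, 2001.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{Cha} S. Chatterjee, \emph{Superconcentration and Related Topics}, Springer, 2014.
\bibitem{CD} S. Chatterjee and P. Diaconis, \emph{The sample size required in importance sampling}, Ann. Appl. Probab. 28 (2018).
\bibitem{CGAD} Y. Chen, M. Gerber, C. Andrieu and R. Douc, \emph{Self-organizing state-space models with artificial dynamics}, arXiv:2409.08928.
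\bibitem{DM} P. Del Moral, \emph{Feynman--Kac Formulae}, Springer, 2004.
\bibitem{DEZ} J. Ding, R. Eldan and A. Zhai, \emph{On multiple peaks and moderate deviations for the supremum of a Gaussian field}, Ann. Probab. 43 (2015).
\bibitem{GSS} N. J. Gordon, D. J. Salmond and A. F. M. Smith, \emph{Novel approach to nonlinear/non-Gaussian Bayesian state estimation}, IEE Proc. F 140 (1993).
\bibitem{HO} D. Hotta and Y. Ota, \emph{What limits the number of observations that can be effectively assimilated by EnKF?}, arXiv:2006.00517.
\bibitem{ILS} M. A. Iglesias, K. J. H. Law and A. M. Stuart, \emph{Ensemble Kalman methods for inverse problems}, Inverse Problems 29 (2013), 045001.
\bibitem{ILLS} M. A. Iglesias, K. Lin, S. Lu and A. M. Stuart, \emph{Filter based methods for statistical linear inverse problems}, arXiv:1512.01955.
\bibitem{Ion} E. L. Ionides, D. Nguyen, Y. Atchad\'e, S. Stoev and A. A. King, \emph{Inference for dynamic and latent variable models via iterated, perturbed Bayes maps}, Proc. Natl. Acad. Sci. USA 112 (2015).
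\bibitem{JS} F. G. Jones and G. Simpson, \emph{Iterate averaging, the Kalman filter, and 3DVAR for linear inverse problems}, arXiv:2110.03045.
\bibitem{Kit} G. Kitagawa, \emph{A self-organizing state-space model}, J. Amer. Statist. Assoc. 93 (1998).
\bibitem{LNW} S. Lu, P. Niu and F. Werner, \emph{On the asymptotical regularization for linear inverse problems in presence of white noise}, arXiv:2004.04451.
\bibitem{PS} F. Parzer and O. Scherzer, \emph{On convergence rates of adaptive ensemble Kalman inversion for linear ill-posed problems}, Numer. Math. 152 (2022).
\bibitem{RvH} P. Rebeschini and R. van Handel, \emph{Can local particle filters beat the curse of dimensionality?}, Ann. Appl. Probab. 25 (2015).
\bibitem{SKP} S. C. Surace, A. Kutschireiter and J.-P. Pfister, \emph{How to avoid the curse of dimensionality: scalability of particle filters with and without importance weights}, SIAM Rev. 61 (2019).
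\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\bibitem{ZL} Y. Zhu and J. Lafferty, \emph{Distributed nonparametric regression under communication constraints}, Proc. ICML, 2018.
\end{thebibliography}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{thm_enslow}]
Let $k_*=k(N,J)$ and $k=\lceil Kk_*\rceil$, where $K\ge1$ is fixed below. For signs $\epsilon=(\epsilon_i)_{k<i\le2k}$ put
\[
u_\epsilon=b\sum_{k<i\le2k}\epsilon_ie_i,\qquad b^2=(2k)^{-2\beta}/k .
\]
Then $u_\epsilon\in\U$. Let $P_\epsilon$ be the joint law of the seed and the numbers \eqref{eq:answers} when $\true=u_\epsilon$. Let $\epsilon^{(i)}$ be $\epsilon$ with its $i$th sign reversed.

Let $\Pi_n$ be the orthogonal projection onto the span of $Au_n^1,\dots,Au_n^J$. Given the past, the numbers received at step $n$ are equivalent to $\Pi_ny_n$. The chain rule for relative entropy gives
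\[
{\rm KL}(P_\epsilon\,\|\,P_{\epsilon^{(i)}})=\frac{2b^2\kappa_i^2}{\gamma^2}\,\E_\epsilon\sum_{n\le N}\|\Pi_nf_i\|^2 .
\]
Since $\Pi_n$ has rank at most $J$, we have $\sum_{k<i\le2k}\|\Pi_nf_i\|^2\le\min\{J,k\}\le(k/k_*)\min\{J,k_*\}$. By \eqref{eq:k}, the average of these divergences over $i$ and $\epsilon$ is at most
\[
CN\min\{J,k\}\,k^{-2-2\beta-2p}\le C(k_*/k)^{1+2\beta+2p}\le C/K .
\]
Fix $K$ so that this is at most $\frac12$. By the inequalities of Pinsker and Jensen, the average total variation distance ${\rm TV}(P_\epsilon,P_{\epsilon^{(i)}})$ is then at most $\frac12$.

For every real $a$ we have $\frac12[(a-b)^2+(a+b)^2]\ge b^2$. So the MSE in coordinate $i$, averaged over the pair $\epsilon,\epsilon^{(i)}$, is at least $b^2(1-{\rm TV}(P_\epsilon,P_{\epsilon^{(i)}}))$. Summing over $i$ gives
\begin{equation}\label{eq:assouad}
2^{-k}\sum_\epsilon\E_\epsilon\|\widehat u-u_\epsilon\|^2\ge\tfrac12kb^2\ge c\,\delta(N,J).
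\end{equation}

For later use, note that the argument also applies with $\Pi_n=I$ and $J=\infty$. It then gives \eqref{eq:assouad}, with right side $cN^{-2\beta/(1+2\beta+2p)}$, for every randomized estimator based on $(\mathsf Y_t)_{t\le N}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_ensup}]
Work in the coordinates of Section \ref{se_ass}, and let $z_n$ be the error of the mean. Then
\[
z_n=(I-K_n)z_{n-1}+K_n\eta_n,\qquad K_n=\widehat C_n(I+\widehat C_n)^{-1},
\]
where $z_{n-1}$, $\widehat C_n$ and $\eta_n$ are independent. The Wishart moments are $\E\widehat C_n=q_nI$ and $\E\widehat C_n^2=hq_n^2I$. We also have
\[
(I-K_n)^2\le I-K_n\le I-\widehat C_n+\widehat C_n^2,\qquad K_n^2\le\widehat C_n^2,\qquad hq_n\le\tfrac12 .
\]
With $t=n+8h$ it follows that
\[
\E|z_n|^2\le\Big(1-\frac2t\Big)\E|z_{n-1}|^2+\frac{16dh}{t^2}.
\]
Put $D=8h|\xt|^2+16dh$. Since $(1-2/t)/(t-1)\le(t-1)/t^2$, induction gives $\E|z_n|^2\le D/(n+8h)$. Now $h\le5d/\min\{J,d\}$, so $\E|z_N|^2\le Cd^2/(N\min\{J,d\})$. The claim follows from \eqref{eq:split} and \eqref{eq:k}.
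\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_sel}]
Put $\ell_j=\eta\cdot\zeta_j-\frac12|\zeta_j|^2$ and $\ell^*=\max_j\ell_j$. Let $I_1,\dots,I_J$ be the indices drawn, and put $\Gamma=\ell^*-\min_i\ell_{I_i}$. For each $i$,
\[
\E[e^{\ell^*-\ell_{I_i}}\mid\eta]=\frac{Je^{\ell^*}}{\sum_je^{\ell_j}}\le J .
\]
Hence $\E[e^\Gamma\mid\eta]\le J^2$. Since $10\theta\le1$, Jensen's inequality gives
\begin{equation}\label{eq:gap}
\E[e^{10\theta\Gamma}\mid\eta]\le e^{20\theta L}.
\end{equation}

Let $\zeta_*$ be a point of $\cT$ of least norm. Each selected point has score at least that of $\zeta_*$ minus $\Gamma$. Therefore
\[
\rho(\cS')^2\le|\zeta_*|^2+2\phi(\eta)+2\Gamma,\qquad \phi(\eta):=\max_j\eta\cdot(\zeta_j-\zeta_*),
\]
and $\E\phi=\omega(\cT)$.

For every vector $g$ we have $\max_j(\ell_j+g\cdot\zeta_j)\ge\ell^*-\Gamma+\max_{z\in\cS'}g\cdot z$. Averaging over an independent standard Gaussian $g$ gives
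\[
\omega(\cS')\le\psi(\eta)+\Gamma,\qquad\psi(\eta):=\E_g\max_j(\ell_j+g\cdot\zeta_j)-\ell^* .
\]
Since $\eta+g$ has the law of $\sqrt2\,\eta$,
\[
\E\psi=\E\max_j\big(\ell_j+(\sqrt2-1)\eta\cdot\zeta_j\big)-\E\ell^*\le(\sqrt2-1)\,\omega(\cT)\le\tfrac12\omega(\cT).
\]

Let $D$ be the diameter of $\cT$. The function $\phi$ is $D$-Lipschitz. So is $\psi$, because it is the difference of two convex functions whose gradients lie in the convex hull of $\cT$. A two-point set of diameter $D$ has width $D/\sqrt{2\pi}$, and $D\le2\rho(\cT)$. Hence $D^2\le6\rho(\cT)\omega(\cT)$.

We have shown that $H(\cS')\le|\zeta_*|^2+(2\phi+8\psi)(\eta)+10\Gamma$. By \eqref{eq:gap} and (G1),
\[
\ln\E e^{\theta H(\cS')}\le\theta\big(|\zeta_*|^2+6\omega(\cT)+20L\big)+50\theta^2D^2 .
\]
The last term is at most $300\theta^2\rho(\cT)\omega(\cT)\le\theta\omega(\cT)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_phase}]
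Choose $B$ with $B/16\ge74$ and $c_1\sqrt{B/2}\ge74$. Put
\[
\sigma=\sqrt{L/d}\le1,\qquad\theta=\frac1{300(\sqrt{7B}+3)\sqrt d}.
\]

\emph{One block.} Let $\cS=\{z_j\}$ have radius $\rho$, width $\omega$ and $H=H(\cS)\le7Bd$. The jittered points are $\zeta_j=z_j+\sigma g_j$, with independent standard Gaussian vectors $g_j$. By (G1), the event $\mathcal G=\{\max_j|g_j|\le3\sqrt d\}$ fails with probability at most $Je^{-2d}\le e^{-d}$. On $\mathcal G$ we have $\sigma^2|g_j|^2\le9L$. Together with (G2), this gives
\begin{equation}\label{eq:T}
\rho(\cT)\le(\sqrt{7B}+3)\sqrt d,\qquad\omega(\cT)\le\omega+5L .
\end{equation}

The variables $g_j\cdot z_j/|z_j|$ are independent and standard normal; if $z_j=0$ we use any fixed unit vector in place of $z_j/|z_j|$. Let $M$ be their minimum, attained at the index $j$. The map $r\mapsto r^2+2\sigma rM$ is convex, so on $[0,\rho]$ it is at most $\max\{0,\rho^2+2\sigma\rho M\}\le(\rho+\sigma M)^2$. On $\mathcal G$ it follows that
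\[
|\zeta_j|^2\le\rho^2+2\sigma\rho M+18L .
\]
Since $2\theta\sigma\rho\le1/150\le a_J$, (G1) and (G3) give
\[
\ln\E e^{2\theta\sigma\rho M}\le-2\theta\sigma\rho a_J+2\theta^2\sigma^2\rho^2\le-\theta\sigma\rho a_J\le-\theta c_1L\rho/\sqrt d .
\]
By \eqref{eq:T}, Lemma \ref{lem_sel} applies on $\mathcal G$. Combining these bounds,
\[
\E\big[1_{\mathcal G}\,e^{\theta H(\cS')}\big]\le\exp\Big\{\theta\Big(H-\omega-\frac{c_1L\rho}{\sqrt d}+73L\Big)\Big\}.
\]
If $H\ge Bd$, then $\omega\ge Bd/16$ or $\rho^2\ge Bd/2$, and the exponent is at most $\theta(H-L)$. If $H<Bd$, the exponent is at most $2\theta Bd$. In both cases
\begin{equation}\label{eq:lyap}
\E\big[1_{\mathcal G}\,e^{\theta H(\cS')}\big]\le e^{-\theta L}e^{\theta H}+e^{2\theta Bd}.
\end{equation}

\emph{Iteration.} Let $H_b$ be the value of $H$ after $b$ blocks. Let $\mathcal A_b$ be the event that $\mathcal G$ occurs in the first $b$ blocks and $H_0,\dots,H_{b-1}\le7Bd$. Iterating \eqref{eq:lyap},
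\[
\E\big[1_{\mathcal A_b}e^{\theta H_b}\big]\le e^{\theta(6Bd-bL)}+b\,e^{2\theta Bd}.
\]
By Markov's inequality, each event $\mathcal A_b\cap\{H_b>7Bd\}$ with $b\le n_0$ has probability at most $(1+n_0)e^{-\theta Bd}$. Since $n_0L\ge4Bd$, so does $\mathcal A_{n_0}\cap\{H_{n_0}>3Bd\}$. Now $n_0\le Cd$ and $\theta Bd\ge c\sqrt d$. A union bound, including the failures of $\mathcal G$, shows that $\mathcal A_{n_0}\cap\{H_{n_0}\le3Bd\}$ has the stated probability. On this event \eqref{eq:T} holds in every block.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_pfup}]
For $N$ below any fixed constant, take $q_n=0$; the squared error is then at most $1$. So let $N$ be large. Put $k=k(N,\ln J)$ and $d=\lceil k\rceil$, and use $\min\{J,2^d\}$ particles. In this proof $L$ is the logarithm of that number. Then
\[
(\ln2)\min\{\ln J,k\}\le L\le d,\qquad d\ge cN^{1/(2+2\beta+2p)} .
\]

Let $I\ge0$ be the largest integer with $n_0(2^I-1)\le N/2$. Run one phase of Lemma \ref{lem_phase} for each of $\tau=1,2,\dots,2^{I-1}$. Then run phases with $\tau_*=2^I$ until time $N$. For the analysis, complete the last phase with fictitious data. Every step $n>N/2$ belongs to a block of length $\tau_*$, and $\tau_*\ge N/(4n_0)\ge cNL/d$.

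Initially $H=|\xt|^2\le6Bd$, because $N$ is large. Doubling $\tau$ multiplies the rescaled points by $\sqrt2$, so it at most doubles $H$. A successful phase therefore provides the hypothesis for the next. Outside an event of probability $CNd^2e^{-c\sqrt d}$ we obtain
\[
V:=\max_{N/2<n\le N}\max_j|x_n^j-\xt|^2\le\frac{Cd}{\tau_*}\le\frac{Cd^2}{NL}.
\]

In all cases $\sqrt V$ is at most $|\xt|$ plus the sum over $n$ of the length of the largest jitter at step $n$. Since $q_n\le1$ and $L\le d$, (G1) gives $\E V^2\le CN^4d^2$. By the Cauchy--Schwarz inequality and the lower bound on $d$, the exceptional event contributes at most $C/N$ to $\E V$. Hence $\E V\le Cd^2/(NL)$. Now apply \eqref{eq:split} and \eqref{eq:k}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_family}]
All expectations are conditional on $\F_s$.

\emph{Step 1: the family is a particle filter of random size.} Call the descendants of the chosen particle its family, and normalize their weights to sum to one. Consider a resampling step. Given which of the new particles have a parent in the family, those parents are independent draws from the normalized family weights. This is where multinomial resampling is used.

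If the family receives no offspring, give it one fictitious member, drawn from the same weights. From then on this member is jittered independently and has no effect on the filter. The family size $J_n$ thus always lies between $1$ and $J$.

A member at time $n$ has an ancestral path of displacements $\Delta=(\Delta_r)_{s<r\le n}$ from $x_s^i$. By \eqref{eq:weight}, the family weights are updated at step $r$ by the factor
\[
g_r(\Delta)=\exp\big((\eta_r-z)\cdot\Delta_r-\tfrac12|\Delta_r|^2\big).
\]
Let $\nu_n=\sum_j\nu_n^j\delta_{\Delta^j}$ be the normalized weighted measure of the family after part (ii) of step $n$. Define
\[
G_n(\Delta)=\prod_{s<r\le n}g_r(\Delta),\qquad Z_n=\prod_{s<r\le n}\nu_r(g_r),\qquad
\alpha_n^j=\frac{Z_{n-1}\,\nu_n^j}{G_{n-1}(\Delta^j)},
\]
with $G_s=Z_s=1$. Let $\mathsf E$ denote expectation when $\Delta$ is a random walk from $0$ with increments $\N(0,q_rI_d)$, independent of the noise $\eta$. We claim that
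\begin{equation}\label{eq:m21}
\E\sum_j\alpha_n^jF(\Delta^j,\eta)=\mathsf E F(\Delta,\eta)
\end{equation}
for every $F\ge0$ that depends on the noise and on the path up to time $n$.

To see this, condition on the whole noise sequence and use induction on $n$. The case $n=s+1$ is immediate. After part (iii) of step $n$, the weight of member $j$ multiplied by $Z_n/G_n(\Delta^j)$ equals $\alpha_n^j$. Resampling preserves the conditional mean of the normalized family measure, whatever the decision and the new size. The jitter then extends each path by an independent increment. This proves \eqref{eq:m21}.

\emph{Step 2: comparison with the random walk.} Let $\pi$ be either $\nu_n$ or the uniform measure on the family at time $n$. In both cases
\[
\pi^j=\alpha_n^j\,G_r(\Delta^j)/Z_r\qquad\text{for some }s\le r<n .
\]
For $\nu_n$ take $r=n-1$. For the uniform measure let $r+1$ be the last resampling step in $(s,n]$, or take $r=s$ if there is none; this works because the $\alpha^j$ do not change between resamplings.

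Put $D_n=\max_{s\le r\le n}Z_r^{-1}$ and $\Lambda_n=\max_{s\le r\le n}G_r$. Then $\pi^j\le\alpha_n^j\Lambda_{n-1}(\Delta^j)D_{n-1}$. Let $f\ge0$ be a function of $\Delta_n$, with $n\le t$. We use $\pi(f)\le\pi(f^2)^{1/2}$, the Cauchy--Schwarz inequality, \eqref{eq:m21}, and Cauchy--Schwarz again. This gives
\begin{equation}\label{eq:compare}
\E\,\pi(f)\le(\E D_{n-1})^{1/2}\,(\mathsf E\Lambda_{t-1}^2)^{1/4}\,(\mathsf Ef^4)^{1/4}.
\end{equation}

Define
\[
h(x)=5|x|^2+2|z\cdot x|,\qquad K=\max_{s\le r<t}\mathsf Ee^{4\tau h(\Delta_r)}\ge1 .
\]
Each $\Delta_r$ has covariance at most $vI_d$, and $40\tau v\le\frac12$. Using $e^{|a|}\le e^a+e^{-a}$ and computing the Gaussian integral,
\begin{equation}\label{eq:K}
K\le2(1-40\tau v)^{-d/2}\exp\Big(\frac{32\tau^2v|z|^2}{1-40\tau v}\Big)\le2\exp\big(40\tau vd+64\tau^2v|z|^2\big).
\end{equation}
Under $\mathsf E$, and given $\Delta$, the process $\exp(\sum_{s<r\le n}\eta_r\cdot\Delta_r)$ is a submartingale. We apply Doob's $L^2$ inequality, and then Jensen's inequality over the $\tau$ values of $r$, to obtain
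\begin{equation}\label{eq:Lambda}
\mathsf E\Lambda_{t-1}^2\le4\,\mathsf E\exp\sum_{s<r<t}\big(2|\Delta_r|^2+2|z\cdot\Delta_r|\big)\le4K .
\end{equation}

\emph{Step 3: the normalizing constant.} We show by induction that
\begin{equation}\label{eq:D}
\E D_n\le2K^{1/3}\qquad(s\le n<t).
\end{equation}
This is clear for $n=s$. Let $\mu_r=\nu_r(\Delta_r)$, which is determined before $\eta_r$ is drawn. Then
\[
M_n=\exp\sum_{s<r\le n}\big(-4\eta_r\cdot\mu_r-8|\mu_r|^2\big)
\]
is a positive martingale of mean one. Hence $\PP(\max_nM_n\ge a)\le1/a$, and so $\E\max_nM_n^{1/2}\le2$. Write $h_r=h(\Delta_r)$. Jensen's inequality gives $\ln\nu_r(g_r)\ge\nu_r(\ln g_r)$ and $|\mu_r|^2\le\nu_r(|\Delta_r|^2)$. Therefore
\[
Z_n^{-1}\le M_n^{1/4}\exp\Big(\frac12\sum_{s<r\le n}\nu_r(h_r)\Big).
\]
The sum is increasing in $n$ and has at most $\tau$ terms. By the Cauchy--Schwarz and Jensen inequalities,
\[
(\E D_n)^2\le2\,\E\exp\sum_{s<r\le n}\nu_r(h_r)\le2\max_{s<r\le n}\E\,\nu_r(e^{\tau h_r}).
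\]
Apply \eqref{eq:compare} at time $r$. It involves only $D_{r-1}$, to which the induction hypothesis applies. With \eqref{eq:Lambda} we get
\[
(\E D_n)^2\le2\,(2K^{1/3})^{1/2}(4K)^{1/4}K^{1/4}=4K^{2/3},
\]
which is \eqref{eq:D}.

\emph{Step 4.} In \eqref{eq:compare} take $n=t$, the uniform measure $\pi$, and $f=1_{\mathcal B}$. The probability in the lemma is at most
\[
J\,\E\,\pi(f)\le2JK^{5/12}\big[\N(0,vI_d)(\mathcal B)\big]^{1/4}.
\]
The result follows from $K^{5/12}\le K^{1/2}$ and \eqref{eq:K}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_near}]
Put $K_0=2^{12}$, $K_1=K_0+1$, $\lambda_0=1/(4K_1)$ and $\lambda=L/d\le\lambda_0$.

\emph{One window.} In the notation of Lemma \ref{lem_family}, we claim that
\begin{equation}\label{eq:drift}
\tau v\le\lambda\quad\Longrightarrow\quad\E[R_t^2\mid\F_s]\ge(1-K_1\lambda)R_s^2+\frac{vd}8 .
\end{equation}
A single step has $\tau=0$, so it always satisfies the hypothesis. If $v=0$ then $R_t\ge R_s$, so we may assume $v>0$.

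Fix $\chi\ge0$. For a particle with error $z$ at time $s$, define $y\ge0$ and $\mathcal B$ by
\begin{gather*}
y^2=8\big(22L+\chi+32\lambda^2|z|^2/v\big),\\
\mathcal B=\big\{\Delta:\ z\cdot\Delta<-\sqrt v\,|z|\,y\big\}\cup\big\{\Delta:\ |\Delta|<\sqrt v\,(\sqrt{d-1}-y)\big\}.
\end{gather*}
By (G1), $\N(0,vI_d)(\mathcal B)\le2e^{-y^2/2}$. The exponent in Lemma \ref{lem_family} is at most $20L+32\lambda^2|z|^2/v$. So the probability that this particle has a descendant with displacement in $\mathcal B$ is at most $4e^{-\chi}/J$.

With probability at least $1-4e^{-\chi}$, none of the $J$ particles has such a descendant. We use $(a-y)_+^2\ge a^2/2-y^2$, $d\ge2$ and $K_0\lambda\le1$. On this event every particle at time $t$ has an error $z+\Delta$ with
\begin{align*}
|z+\Delta|^2&\ge|z|^2-2\sqrt v\,|z|\,y-vy^2+\frac{vd}4\\
&\ge(1-K_0\lambda)|z|^2-\frac{2vy^2}{K_0\lambda}+\frac{vd}4\\
&\ge(1-K_1\lambda)R_s^2+vd\Big(\frac14-\frac{22+\chi/L}{256}\Big).
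\end{align*}
We integrate this tail bound in $\chi$. Since $\int_0^\infty\min\{1,4e^{-\chi}\}\,d\chi=1+\ln4\le4L$ and $26/256\le1/8$, we obtain \eqref{eq:drift}.

\emph{An arbitrary schedule.} Fix $n\le N$, and divide the steps $1,\dots,n$ into consecutive rounds. A round begins with the longest available run of steps, possibly empty, that has length at most $N\lambda$ and total jitter variance at most $1/N$. It ends with one further step, if time $n$ has not been reached. Inequality \eqref{eq:drift} applies to both parts. So if a round has total variance $v$, the values $a$ and $a'$ of $\E R^2$ at its start and end satisfy
\[
a'\ge(1-2K_1\lambda)\,a+\frac{vd}{16}.
\]

Put $a_*=R_0^2/(32K_1)$. The hypothesis on $R_0$ reads $d/N\ge\lambda R_0^2$. If $v>1/N$, it follows that $vd/16\ge2K_1\lambda a_*$, and so $\min\{a',a_*\}\ge\min\{a,a_*\}$.

Every other round, except possibly the last, has length greater than $N\lambda$. There are thus at most $1+1/\lambda$ other rounds. In each of them $\min\{a',a_*\}\ge(1-2K_1\lambda)\min\{a,a_*\}$. Since $2K_1\lambda\le\frac12$, we conclude that
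\[
\E R_n^2\ge(1-2K_1\lambda)^{1+1/\lambda}a_*\ge e^{-8K_1}a_* .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_mean}]
Put $T=t-s$. Let $Z$ be the product over $s<n\le t$ of the normalizing constants of the whole filter, with the weight factors written in the form \eqref{eq:weight}. Let $W$ denote the first $d$ coordinates of the Brownian motion. It\^o's formula on each unit interval gives
\[
\ln Z=\int_s^t(\bar x_r-\xt)\cdot dW_r-\frac12\int_s^t|\bar x_r-\xt|^2\,dr .
\]
The integrand is bounded by the largest particle error, which has moments of all orders. The integral in the lemma therefore equals $-2\,\E\ln Z$.

Put $z_i=x_s^i-\xt$, and let $\Delta$ be the independent random walk from the proof of Lemma \ref{lem_family}. Let $p_i$ be the density of the law of $(z_i+\Delta_n+\eta_n)_{s<n\le t}$ with respect to the law of $\eta=(\eta_n)_{s<n\le t}$. The induction that proved \eqref{eq:m21}, applied to the whole filter, gives
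\[
\E[Z\mid\F_s,\eta]=\sum_iw_s^i\,p_i(\eta).
\]
By Jensen's inequality, used twice,
\[
\E[\ln Z\mid\F_s]\le2\ln\sum_i\E\big[\sqrt{p_i(\eta)}\bigm|\F_s\big].
\]

Each term of the sum is a Hellinger affinity. It can only increase when both laws are mapped by the statistic $T^{-1/2}\sum_n$. The images are $\N(0,I_d)$ and $\N(\sqrt Tz_i,(1+b)I_d)$, where $b\ge0$ is deterministic and does not depend on $i$. Their affinity is
\[
\Big(\frac{2\sqrt{1+b}}{2+b}\Big)^{d/2}\exp\Big(-\frac{T|z_i|^2}{4(2+b)}\Big).
\]
If $b\le1$, this is at most $e^{-TR_s^2/12}$. If $b>1$, it is at most $(8/9)^{d/4}\le e^{-d/40}$. We sum over the $J$ particles and take expectations. This shows that $-2\,\E\ln Z$ is at least $T\,\E R_s^2/3-4L$ in the first case, and at least $d/10-4L$ in the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_pflow}]
Let $k_*=k(N,L)$, and let $c_2\in(0,\lambda_0]$ be a small constant, fixed below.

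Suppose first that $L>c_2k_*$. Then \eqref{eq:k} gives $\delta(N,L)\le CN^{-2\beta/(1+2\beta+2p)}$. Each $m_t$ with $t\le N$ is a randomized estimator based on $(\mathsf Y_r)_{r\le N}$. Both claims therefore follow from the final paragraph of the proof of Theorem \ref{thm_enslow}. For $\mathcal E_{\rm cloud}$ we use that it is at least the MSE of $m_N$. For $\mathcal E_{\rm mean}$ we integrate \eqref{eq:assouad} in $t$.

Now suppose that $L\le c_2k_*$. Then $k_*\ge1$ and $k_*^{2+2\beta+2p}=NL$. Put
\[
k=\lceil k_*\rceil,\qquad a=\min\{1,(C_0\gamma)^{-1}\}\,k^{-\beta-p},\qquad\true=\gamma a\,\kappa_k^{-1}e_k .
\]
Then $\true\in\U$ and $\|\true\|^2\ge ck^{-2\beta}\ge c\,\delta(N,L)$. If $d<k$, every particle is orthogonal to $\true$ and both claims hold.

Let $d\ge k$. Then $L\le\lambda_0d$ and $R_0^2=a^2\le k^2/(NL)\le d^2/(NL)$. Lemma \ref{lem_near} gives $\E R_n^2\ge c_0a^2$ for all $n\le N$. In particular,
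\begin{equation}\label{eq:low1}
\E\sum_jw_N^j|x_N^j-\xt|^2\ge c_0a^2 .
\end{equation}
Next put $T=\lceil24L/(c_0a^2)\rceil$. We have
\[
T\le CLk_*^{2\beta+2p}=CN(L/k_*)^2 ,
\]
so we may fix $c_2$ small enough that $T\le N/4$. Since $d\ge80L$, Lemma \ref{lem_mean} shows that each window of length $T$ with integer endpoints contributes at least $4L$ to the integral. The interval $[N/2,N]$ contains at least $N/(8T)$ such windows with disjoint interiors. Hence
\begin{equation}\label{eq:low2}
\frac2N\int_{N/2}^N\E|\bar x_t-\xt|^2\,dt\ge\frac LT\ge ca^2 .
\end{equation}

It remains to return to the norm of $X$. Apply an orthogonal map of $\R^d$ that fixes $\xt$ to all the jitters and to the Brownian motion. Their joint law is unchanged. If the same resampling randomness is used, the weights, the decisions and the ancestors are unchanged too, and the particles are transformed by the same map.

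It follows that all coordinates $i\ne k$ contribute equally to the left side of \eqref{eq:low1}, and likewise to that of \eqref{eq:low2}. In the identity in \eqref{eq:split}, coordinate $k$ has weight at least $ck^{2p}$. The other coordinates have average weight at least
\[
\frac c{d-1}\sum_{i\le d-1}i^{2p}\ge cd^{2p}\ge ck^{2p}.
\]
Thus $\mathcal E_{\rm cloud}(\true)$ and $\mathcal E_{\rm mean}(\true)$ are both at least $ck^{2p}a^2\ge c\,\delta(N,\ln J)$.
\end{proof}

\end{document}
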